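# Saturation is a linear leak: an exact theory of memory buffers in random orthogonal networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network can buffer an endless data stream only if it forgets, through contracting weights or through saturating neurons. Frady, Kleyko and Sommer observed that these mechanisms perform similarly once their time constants are matched. We prove that with random orthogonal recurrent weights they are asymptotically identical. For every odd sigmoid of slope at most one, hard clipping included, the network follows the trajectory of a linear network with the same weights and an explicit leak. This holds at all times after a transient, and for time constants proportional to the number of neurons, where memory is extensive and mean-field theory does not apply. The proof rests on a new property of random orthogonal matrices: the orbit of every vector has Gaussian statistics, far into the tails.

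We then determine the memory curve of these networks under optimal linear readout, which White, Lee and Sompolinsky left open in 2004 even for linear neurons. With neuronal noise, the curve converges to a limit described by the sine point process. For scalar input and vanishing noise the limit has a closed form, and it differs from the annealed approximation at every extensive time constant.

# 1 Introduction

A recurrent network with fixed random weights retains recent inputs in its activity, from which a linear readout can recover them (Jaeger, 2002). Orthogonal recurrent weights are of particular interest, because a network of $N$ neurons can then recall a number of inputs proportional to $N$ (White et al., 2004). Frady et al. (2018) identified such networks with sequence indexing in *vector symbolic architectures* (VSA). They also compared contracting weights, clipping and the hyperbolic tangent as mechanisms of forgetting. Their calculations and simulations suggested that performance depends mainly on a single number, the *forgetting time constant* $\tau$.

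Extensive memory requires $\tau$ to be proportional to $N$. The state then depends on order $N$ applications of the same random matrix, and the correlations among its powers matter. For linear neurons, White et al. (2004) used an *annealed approximation*, in which the weights are redrawn at each step. They noted that it breaks down for long time constants and left the theory with fixed weights open. Frady et al. (2018) found that the optimal readout performs well above this approximation. For nonlinear neurons, mean-field theories let $N$ grow with the time scale held fixed (Schuecker et al., 2018), and so do not reach the extensive regime.

Here we analyze this regime with fixed weights and nonlinear neurons. We show that all the forgetting mechanisms above produce the same network state, and we compute the memory curve that they share.

# 2 Results

## 2.1 Memory buffers with random orthogonal weights

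**Network model:**
We study the network of Frady et al. (2018),

$$\mathbf x(t)=f\big(\lambda \mathbf W\mathbf x(t-1)+\mathbf\Phi\mathbf a(t)+\boldsymbol\eta(t)\big),\qquad \mathbf x(0)=0, \tag{1}$$

with $0<\lambda\le1$ and with $f$ applied to each component. The following are mutually independent:

- The matrix $\mathbf W$ is uniformly (Haar) distributed on the orthogonal group $O(N)$.
- The codebook $\mathbf\Phi\in\mathbb R^{N\times D}$ has i.i.d. $\mathcal N(0,V_\Phi)$ entries, and $D$ is fixed.
- The inputs $\mathbf a(t)$, $t\in\mathbb Z$, are i.i.d. with a fixed sub-Gaussian law, mean zero and identity covariance.
- The noise vectors $\boldsymbol\eta(t)$ are i.i.d. $\mathcal N(0,\sigma^2\mathbf I)$, where $\sigma=0$ is allowed.

We choose units with $DV_\Phi+\sigma^2=1$. Streams of uniformly random symbols are included, by centering and rescaling their one-hot vectors and working in the subspace they span.

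Expectations of network states are taken over inputs and noise, *with the weights fixed*. Convergence in probability refers to the weights. Throughout, $Z$ is a standard normal variable.

**Forgetting time constant:**
Call $f$ *admissible* if it is odd, nondecreasing, 1-Lipschitz, and concave on $[0,\infty)$. We allow $f$, $\lambda$ and $\sigma$ to depend on $N$. Unless $\lambda f$ is the identity, there is a unique $\tau$ with

$$\frac1\tau=1-\lambda\,E f'\big(\sqrt{\tau/2}\,Z\big), \tag{2}$$

since the right side is positive, continuous and nondecreasing in $\tau$. Table 1 gives examples.

| Mechanism | Parameters | Time constant |
|---|---|---|
| contracting weights | $f(u)=u$, $\lambda<1$ | $\tau=1/(1-\lambda)$ |
| smooth saturation | $f(u)=\gamma\tanh(u/\gamma)$, $\lambda=1$ | $\tau\sim\sqrt2\,\gamma$ |
| hard clipping | $f(u)=\max(-\kappa,\min(u,\kappa))$, $\lambda=1$ | $\tau\log\tau\sim\kappa^2$ |

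Table 1: **Solutions of (2)**, for large $\gamma$ and $\kappa$.

## 2.2 Equivalence of forgetting mechanisms

Let $\mathbf y(t)$ be the stationary state of the linear network with the same weights, inputs and noise:

$$\mathbf y(t)=\lambda_*\mathbf W\mathbf y(t-1)+\mathbf\Phi\mathbf a(t)+\boldsymbol\eta(t),\qquad \lambda_*=1-1/\tau. \tag{3}$$

**Theorem 1.** *Let $f$ be admissible, and suppose $N^{c_0}\le\tau\le C_0N$ for fixed $c_0,C_0>0$. If $t_0/\tau\to\infty$, then*

$$\sup_{t\ge t_0}\frac{E\|\mathbf x(t)-\mathbf y(t)\|^2}{E\|\mathbf y(t)\|^2}\longrightarrow0\quad\text{in probability as }N\to\infty.$$

The nonlinearity is not negligible in this theorem. For $\lambda=1$ it causes all of the forgetting, and without it the activity would diverge. With clipping, forgetting comes from rare events in which a single neuron hits its bound. Their accumulated effect is a uniform leak on all neurons.

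## 2.3 Every orbit has Gaussian statistics

The state of (1) depends on $\mathbf W$ in a complicated way, so it cannot be treated as an independent random vector. We instead prove a statement about *all* vectors. Define

$$S(v,\theta):=\big(E(\sqrt v\,|Z|-\theta)_+^2\big)^{1/2},$$

the root mean square excess of a Gaussian over the threshold $\theta$.

**Theorem 2.** *There is an absolute constant $C$ such that, with probability tending to one, simultaneously for all $\mathbf x\in\mathbb R^N$, $\theta\ge0$ and $1\le T\le N$,*

$$\left|\Big(\sum_{k=0}^{T-1}\sum_{i=1}^N\big(|(\mathbf W^k\mathbf x)_i|-\theta\big)_+^2\Big)^{1/2}-\sqrt{NT}\,S\Big(\frac{\|\mathbf x\|^2}N,\theta\Big)\right|\le C\|\mathbf x\|\log^2N. \tag{4}$$

The error is optimal up to the logarithmic factor, as a vector supported on one neuron shows. The estimate resolves Gaussian tails down to probabilities of about $1/T$, which is the precision needed for clipping. It means that no activity pattern, however well adapted to the weights, can avoid saturation much better than a Gaussian pattern of the same energy.

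## 2.4 The memory curve with optimal readout

**Memory curve:**
Let $\hat{\mathbf a}(t-K)$ be the Wiener estimate of $\mathbf a(t-K)$, that is, the linear function of $\mathbf x(t)$ with least mean square error. The *memory curve* is

$$m(K):=1-\tfrac1D\,E\|\mathbf a(t-K)-\hat{\mathbf a}(t-K)\|^2,\qquad K\ge0.$$

Write $m_{\rm lin}$ for the memory curve of (3).

The limit involves the *sine process*, the determinantal point process on $\mathbb R$ with kernel $\sin\pi(p-p')/\pi(p-p')$. Give its points $p_j\in[0,R]$ independent row vectors $\phi_j\in\mathbb C^D$, with i.i.d. centered circular Gaussian entries of variance $V_\Phi$. For $\rho>0$, define

$$\mathbf C_R(s)_{jl}:=\phi_j\phi_l^*\int_0^s e^{-\rho r+2\pi i(p_j-p_l)r}\,dr.$$

**Theorem 3.** *Let $f$ be admissible, $2N/\tau\to\rho\in(0,\infty)$, and $t/N\to\infty$. The following hold in probability.*

*(a) For any noise level, $N^{-1}\sum_K|m(K)-m_{\rm lin}(K)|\to0$.*

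*(b) For fixed $\sigma\in(0,1)$, we have $N^{-1}\sum_K|m(K)-\mathfrak m(K/N)|\to0$, where $\mathfrak m$ is the deterministic nonincreasing function with*

$$D\int_0^s\mathfrak m=\lim_{R\to\infty}\frac1R\,E\operatorname{tr}\Big[\mathbf C_R(s)\Big(\mathbf C_R(\infty)+\frac{\sigma^2}\rho\mathbf I\Big)^{-1}\Big]. \tag{5}$$

*(c) If $D=1$ and $\sigma\to0$, the same convergence holds with*

$$\mathfrak m(s)=\begin{cases}1-e^{-\rho}\cosh(\rho s),&0\le s\le1,\\ e^{-\rho s}\sinh\rho,&s\ge1.\end{cases} \tag{6}$$

For example, a noiseless $\tanh$ network with $\lambda=1$ and $\gamma=gN$ has the curve (6) with $\rho=\sqrt2/g$. A clipped network with $\kappa^2=gN\log N$ has it with $\rho=2/g$. The area under (6) is one. These nonlinear networks therefore asymptotically attain the largest possible total memory, $\sum_Km(K)=N$.

**Comparison with the annealed approximation:**
Without noise, White et al. (2004) predict

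$$\mathfrak m_{\rm ann}(s)=\frac{e^\rho-1}{e^\rho-1+e^{\rho s}}.$$

The true curve is strictly higher for every $\rho>0$ and $0<s\le1$. Indeed, with $z=e^{\rho s}\in(1,e^\rho]$, this inequality reduces to $z^2+1<e^\rho(z+1)$.

For $\rho>\log2$, the curve (6) falls to one half at

$$s=\rho^{-1}\operatorname{arccosh}(e^\rho/2),$$

whereas the annealed value is $\rho^{-1}\log(e^\rho-1)$. At $\rho=1$, the network recalls $0.82N$ inputs at this level, against a predicted $0.54N$.

# 3 Discussion

## 3.1 Forgetting in vector symbolic architectures

**The time constant determines the state:**
Frady et al. (2018) assign a time constant to a nonlinear buffer by matching its stationary variance to that of a linear buffer. For random orthogonal weights, Theorem 1 shows that this rule matches the entire trajectory. Equation (2) gives the time constant explicitly.

**The role of mixing:**
The proofs of Theorems 1 and 2 use only two properties of $\mathbf W$. Its eigenbasis is uniformly random, and no arc of length $2\pi/N$ contains more than $\log N$ eigenvalues. Some mixing is necessary. With a permutation matrix and bipolar codes, the clipped network of Frady et al. (2018) has uniformly distributed activities. These cannot be close in mean square to the nearly Gaussian activities of a linear network. The time constants also differ: $\tfrac23\kappa^2$ in their analysis, and asymptotically $\kappa^2/(2\log\kappa)$ here.

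## 3.2 Relation to earlier theories

**Linearization:**
Replacing a nonlinearity by its average slope is the classical method of statistical linearization (Booton, 1954), and (2) is its self-consistent form. Clark (2026) studies a linear equivalence for the covariance of large nonlinear networks, on time scales that do not grow with $N$. Ballarin et al. (2025) show that saturating networks recover linear memory when the input is weak enough to keep the neurons in their linear range. Theorem 1 concerns individual trajectories, on time scales of order $N$, when saturation can be the only source of forgetting.

**Long times with fixed weights:**
Couillet et al. (2016) analyze linear orthogonal networks with the contraction held fixed as $N$ grows. For nonlinear iterations, the state evolution of Fan (2022) covers rotationally invariant matrices and a fixed number of steps. Li and Wei (2022) reach $N/\mathrm{polylog}\,N$ steps for certain algorithms with Gaussian matrices. To our knowledge, (6) is the first exact memory curve for Haar weights in the extensive regime, with linear or nonlinear neurons.

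**Memory versus nonlinear computation:**
Dambre et al. (2012) observed a trade-off between linear memory and the capacity to compute nonlinear functions of the input. Equation (19) below gives a strong form of it. In the setting of Theorem 3, take any orthonormal family of functions of the input stream that are orthogonal to all linear functions. The total variance of this family that linear readouts can explain is $o(N)$, however sharp the nonlinearity.

## 3.3 Limits of the theory

We obtain a closed form only for scalar input and vanishing noise. With noise, (5) characterizes the curve but does not evaluate it. The results are asymptotic, and convergence may be slow for clipping. Gains above one are not covered, and the dynamic range of the neurons grows with $N$, as in Frady et al. (2018).

# 4 Methods

Constants $c,C>0$ may change from line to line. For arrays indexed by neuron and time, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are entrywise norms.

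## 4.1 Standard facts about random orthogonal matrices

The first two facts can be found in Meckes (2019).

**Concentration:**
Let $F\ge0$ be $L$-Lipschitz in the Frobenius norm on either component of $O(n)$. Under the uniform measure on that component,

$$P\big(|F-(EF^2)^{1/2}|>r\big)\le Ce^{-cnr^2/L^2}. \tag{7}$$

**Eigenvalues:**
We can write $\mathbf W=\mathbf O\mathbf\Lambda\mathbf O^\top$, where $\mathbf\Lambda$ is orthogonal with diagonal blocks of size at most two, and $\mathbf O$ is Haar and independent of $\mathbf\Lambda$. Given $\det\mathbf W$, the eigenangles in $(0,\pi)$ form a determinantal process with kernel

$$\frac{D_{N-1}(\vartheta-\vartheta')\pm D_{N-1}(\vartheta+\vartheta')}{2\pi},\qquad D_n(\vartheta)=\frac{\sin(n\vartheta/2)}{\sin(\vartheta/2)}.$$

The other eigenvalues are their conjugates and at most two at $\pm1$. We use three consequences.

- The one- and two-point intensities in $(0,\pi)$ are $O(N)$ and $O(N^2)$.
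- After magnification by $N/2\pi$, the process near $\vartheta\ne0,\pi$ converges to the sine process, locally uniformly in $\vartheta$. The limits near $\vartheta$ and $\vartheta'\ne\pm\vartheta$ are independent. Haar unitary matrices have the same local limit.
- Counts in subintervals of $(0,\pi)$ are sums of independent Bernoulli variables. Hence, with probability tending to one, no arc of length $2\pi/N$ contains more than $\log N$ of the eigenvalues $z_j$.

**Orbit matrices:**
Fix $\mathbf\Lambda$ with this last property. The large sieve (Montgomery, 1978) gives $\sum_j|p(z_j)|^2\le CN\log N\sum_k|p_k|^2$ for every polynomial $p$ of degree less than $N$. Let $|\mathbf c|_\infty$ be the largest norm of a block of $\mathbf c$, and put $\mathbf M_{\mathbf c}=[\mathbf c,\mathbf\Lambda\mathbf c,\dots,\mathbf\Lambda^{T-1}\mathbf c]$. For $T\le N$ it follows that

$$\|\mathbf M_{\mathbf c}\|_{\rm op}^2\le CN\log N\,|\mathbf c|_\infty^2. \tag{8}$$

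## 4.2 Proof of Theorem 2

We reveal the eigenvectors in order of their weight in $\mathbf x$. Heavy modes fluctuate strongly, but there are few of them. Light modes are numerous, but their effect is sharply concentrated. Balancing these effects across scales is a chaining argument, related to those used for restricted isometries (Rudelson and Vershynin, 2008; see Charles et al., 2014, for recurrent networks).

**Levels:**
By homogeneity, assume $\|\mathbf x\|^2=N$. The orbit is $\mathbf O\mathbf M_{\mathbf c}$ with $\mathbf c=\mathbf O^\top\mathbf x$, and we treat all $\mathbf c$ of this norm. Thresholds $\theta>N$ are trivial.

Rank the blocks of $\mathbf c$ by decreasing norm. Let $J$ be the largest integer with $2^J\le N/2$. For $1\le l<J$, level $l$ consists of the ranks in $[2^{l-1},2^l)$. Level $J$ consists of the rest. Write $\mathbf c^{l}$ and $\mathbf c^{\le l}$ for the corresponding restrictions. Then $|\mathbf c^l|_\infty^2\le 2^{1-l}N$. Levels up to $l$ occupy at most $2^{l+2}$ coordinates, and levels below $J$ occupy at most $N/2$.

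Keeping the levels, round $\theta$ and the entries of $\mathbf c$ toward zero to multiples of $N^{-3}$. Define

$$v_l=1-\frac{\|\mathbf c^{\le l}\|^2}N,\qquad \psi_v(y)=\big(E(|y+\sqrt vZ|-\theta)_+^2\big)^{1/2},\qquad F_l=\big\|\psi_{v_l}(\mathbf O\mathbf M_{\mathbf c^{\le l}})\big\|_2.$$

Each $\psi_v$ is 1-Lipschitz and acts entrywise. We have $v_0=1$ and $v_J\le2N^{-3}$. Thus $F_J$ and $F_0$ equal the two terms in (4), up to $O(1)$. It suffices to prove, uniformly,

$$|F_l-F_{l-1}|\le C\sqrt N\log N. \tag{9}$$

**Fluctuation at one level:**
Fix $T$, the rounded $\theta$, and the positions and rounded entries of levels up to $l$. There are at most $\exp(C2^l\log N)$ choices.

Condition on the columns of $\mathbf O$ in earlier levels. The remaining $n\ge N/2$ columns are $\mathbf Q\mathbf O'$, where $\mathbf Q$ is a fixed $N\times n$ isometry and $\mathbf O'$ is Haar on $O(n)$. Write $E'$ for expectation over $\mathbf O'$.

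By (8), $F_l$ has squared Lipschitz constant at most $C2^{-l}N^2\log N$ in $\mathbf O'$. Its second moment is the same on both components of $O(n)$, because each summand of $F_l^2$ involves the image of a single vector. Applying (7) with $r=C\sqrt N\log N$ for large $C$, and taking a union bound, gives

$$|F_l-(E'F_l^2)^{1/2}|\le C\sqrt N\log N \tag{10}$$

for all choices and all $l$, with probability tending to one.

**Mean at one level:**
Let $\nu_i$ be the norm of row $i$ of $\mathbf Q$, and put $\Delta^2=\sum_i(\nu_i-\sqrt{n/N})^2$. For a fixed set of remaining columns, $\Delta$ is a 1-Lipschitz function of $\mathbf O$. Since $\nu_i^2$ is $\mathrm{Beta}(n/2,(N-n)/2)$, we have $E\Delta^2\le2$. By (7) and a union bound over at most $2^N$ sets, $\Delta\le C$ for all of them, with probability tending to one.

Conditionally, entry $(i,k)$ of $\mathbf O\mathbf M_{\mathbf c^l}$ has the law of $\|\mathbf c^l\|\nu_i\omega$, where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^n$. Normalizing a Gaussian vector couples $\sqrt n\,\omega$ to $Z$ with $L^2$ error $O(n^{-1/2})$. So this entry can be coupled to $\|\mathbf c^l\|Z/\sqrt N$ with $L^2$ error at most

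$$C\big(|\nu_i-\sqrt{n/N}|+N^{-1/2}\big).$$

If every entry had this Gaussian law, $E'F_l^2$ would equal $F_{l-1}^2$, because $v_{l-1}=v_l+\|\mathbf c^l\|^2/N$. Minkowski's inequality therefore gives

$$|(E'F_l^2)^{1/2}-F_{l-1}|\le C\sqrt T(\Delta+1)\le C\sqrt N.$$

Together with (10), this proves (9). ∎

## 4.3 Proof of Theorem 1

We compare the two networks by an energy inequality of the kind used for monotone evolution equations (Brézis, 1973). Theorem 2 supplies the required lower bound on dissipation.

Fix a small $\varepsilon>0$ and let $N\to\infty$. Constants $C$ do not depend on $\varepsilon$, although $o(1)$ terms may. Powers of $\log N$ are $\tau^{o(1)}$.

### 4.3.1 The saturation potential

Let $\mathbf u(t)$ be the argument of $f$ in (1), with $\mathbf u(0)=0$. Put $\boldsymbol\xi=\mathbf\Phi\mathbf a+\boldsymbol\eta$ and $h(u)=u-\lambda f(u)$. Then

$$\mathbf u(t+1)=\mathbf W\big(\mathbf u(t)-h(\mathbf u(t))\big)+\boldsymbol\xi(t+1).$$

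By admissibility, $h'(u)=\mu([0,|u|])$ almost everywhere, for a measure $\mu$ of mass at most one. Thus $h=H'$, where

$$H(u)=\tfrac12\int(|u|-\theta)_+^2\,\mu(d\theta),\qquad h^2\le2H,\qquad h^2\le uh.$$

Let $v_*=\tau/2$ and

$$\Gamma(v)=EH(\sqrt vZ)=\tfrac12\int S(v,\theta)^2\,\mu(d\theta).$$

The derivative $\Gamma'(v)=\frac12Eh'(\sqrt vZ)$ is nondecreasing, and equals $1/(2\tau)$ at $v_*$ by (2). Since $\Gamma(0)=0$, the tangent at $v_*$ satisfies

$$\ell(v):=\Gamma(v_*)+\frac{v-v_*}{2\tau}\le\min\Big(\Gamma(v),\frac v{2\tau}\Big). \tag{11}$$

We need three further consequences of (2). With $\theta_0=\sqrt{2\tau\log\tau}$,

$$|h(u)|\le\frac{uh(u)+C}{\sqrt\tau},\qquad H(u)\ge\frac{1-1/\tau}{2\tau}(|u|-\theta_0)_+^2,\qquad Eh(\sqrt{v_*}Z)^2\to0. \tag{12}$$

The first is immediate for $|u|\ge\sqrt\tau$. For smaller $|u|$ it follows from $\mu([0,\sqrt\tau])P(|Z|>\sqrt2)\le1/\tau$. The second follows from $1/\tau\le\mu([0,\theta_0])+\tau^{-2}$.

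For the third, split $\mu$, and hence $h$, at the threshold $A\sqrt{v_*}$. The lower part of $\mu$ has mass $O_A(1/\tau)$, so the lower part of $h$ has second moment $O_A(1/\tau)$. The upper part has second moment at most $A^{-2}$, by Cauchy–Schwarz and $E(|Z|-a)_+^2\le2a^{-2}P(|Z|>a)$. Let $N$ and then $A$ tend to infinity.

### 4.3.2 The linear network

With probability tending to one, uniformly in $i$ and $k\ge0$,

$$E\|\boldsymbol\xi\|^2=(1+o(1))N,\qquad \lambda_*^k\|\mathbf e_i^\top\mathbf W^k\mathbf\Phi\|\le\log N,\qquad Ey_i^2=(1+o(1))v_*. \tag{13}$$

The first two statements follow from Gaussian tail bounds. For the third, the input contribution to $Ey_i^2$ is a quadratic form in the columns of $\mathbf\Phi$, with matrix $\sum_k\lambda_*^{2k}\mathbf W^{-k}\mathbf e_i\mathbf e_i^\top\mathbf W^k$. Its trace is $(1+o(1))v_*$. Its norm is $O(\log^2N)$, by (8) applied to successive stretches of $N$ steps, using $\max O_{ij}^2\le C\log N/N$ and $\tau\le C_0N$. Bernstein's inequality for weighted chi-square sums and a union bound give the claim.

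From now on, fix weights satisfying (4) and (13). Put

$$\mathbf w=(1-\varepsilon)\mathbf y,\qquad\mathbf w'=\lambda_*\mathbf w.$$

Each $w_i'$ is a sum of independent centered terms, with total variance of order $\tau$ and at most $(1-\varepsilon)v_*$. Each term has standard deviation $O(\log N)$ and a comparable sub-Gaussian norm. Consequently,

$$P(|w_i'|>r)\le(1+o(1))P(\sqrt{v_*}|Z|>r)\qquad(0\le r\le\tau^{2/3}).$$

This follows from Bernstein's inequality for $r\ge A(\varepsilon)\sqrt\tau$, and from the Berry–Esseen theorem for smaller $r$. For $r>\tau^{2/3}$, Bernstein's inequality gives the bound $2e^{-c\sqrt r}$. Integrating these tails and using (12),

$$EH(w_i')\le\Gamma(v_*)+o(1),\qquad Eh(w_i')^2=o(1). \tag{14}$$

### 4.3.3 Response to saturation events

**Lemma 1.** *For $T\le N$ and any vectors $\mathbf b(0),\dots,\mathbf b(T-1)$, put $\mathbf r(k)=\sum_{j<k}\mathbf W^{k-j}\mathbf b(j)$ for $k<T$. Then $\mathbf r=\mathbf r'+\mathbf r''$, with*

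$$\sqrt N\|\mathbf r'\|_\infty+\|\mathbf r''\|_2\le C\log^5N\,\big(\|\mathbf b\|_2+\|\mathbf b\|_1/\sqrt N\big).$$

*Proof.* We have $S(v,\theta)^2\le ve^{-\theta^2/2v}$. Apply (4) with $\theta=\|\mathbf x\|\sqrt{2\log N/N}$. It shows that every orbit $(\mathbf W^k\mathbf x)_{k<T}$ is the sum of two arrays, one with $\|\cdot\|_\infty\le L\|\mathbf x\|/\sqrt N$ and one with $\|\cdot\|_2\le L\|\mathbf x\|$, where $L=C\log^2N$.

For a time interval $I$, let $\mathbf z_I=\sum_{j\in I}\mathbf W^{-j}\mathbf b(j)$. Pairing $\mathbf z_I$ with an arbitrary unit vector gives

$$\|\mathbf z_I\|\le L\big(\|\mathbf b_I\|_2+\|\mathbf b_I\|_1/\sqrt N\big).$$

Each pair $j<k$ lies in exactly one product $I\times I'$ of sibling dyadic intervals. Its contribution to $\mathbf r$ is the orbit of $\mathbf z_I$, restricted to $I'$. At a fixed dyadic scale the intervals $I'$ are disjoint, and

$$\Big(\sum_I\|\mathbf z_I\|^2\Big)^{1/2}\le L\big(\|\mathbf b\|_2+\|\mathbf b\|_1/\sqrt N\big).$$

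Split each of these orbits as above, and sum over the $O(\log N)$ scales. ∎

### 4.3.4 Dissipation in a block of time

Let $T=\lfloor\tau^{1-\varepsilon}\rfloor$, so that $T\le N$ for large $N$. Define

$$q_t=\frac1NE\|\mathbf u(t)\|^2,\qquad \bar H_t=\frac1NE\sum_iH(u_i(t)),\qquad d_t=\frac1NE\sum_iu_i(t)h(u_i(t)).$$

Since $h^2\le uh$,

$$q_t-2d_t\le q_{t+1}\le q_t-d_t+2. \tag{15}$$

**Lemma 2.** *For large $N$ and every deterministic initial state with $\|\mathbf u(0)\|^2=Nv$,*

$$\frac1T\sum_{k<T}(\bar H_k+\varepsilon d_k)\ge\ell(v)-C\varepsilon(1+v/\tau).$$

*Proof.* If $v\le\varepsilon\tau$, this follows from (11).

Suppose $v\ge\tau\log^2N$. If $\varepsilon\sum_kd_k\ge Tv/\tau$, we are done. Otherwise (15) gives $q_k\ge(1-o(1))v$. By (12) and Minkowski's inequality,

$$\bar H_k\ge\frac{1-1/\tau}{2\tau}(\sqrt{q_k}-\theta_0)_+^2\ge(1-o(1))\frac v{2\tau},$$

which suffices.

It remains to treat $\varepsilon\tau\le v\le\tau\log^2N$. Write

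$$\mathbf u(k)=\mathbf W^k\mathbf u(0)+\mathbf g(k)-\mathbf r(k),\qquad \mathbf g(k)=\sum_{j=1}^k\mathbf W^{k-j}\boldsymbol\xi(j),$$

where $\mathbf r$ is as in Lemma 1 with $\mathbf b(j)=h(\mathbf u(j))$. Let $\zeta=\tau^{1/2-\varepsilon/4}$. By (13) and sub-Gaussian tails, $\|\mathbf g\|_\infty\le\zeta/2$ with probability $1-o(1)$. We prove the bound for each trajectory in this event. This is enough, because $H$ and $uh$ are nonnegative.

We may assume $\varepsilon\sum_{i,k}u_ih(u_i)\le NTv/\tau$, since otherwise the bound is immediate. Then $h^2\le uh$ and (12) give

$$\|\mathbf b\|_2^2\le NT\tau^{o(1)},\qquad\|\mathbf b\|_1\le NT\tau^{-1/2+o(1)}.$$

Lemma 1 yields $\|\mathbf r'\|_\infty\le\zeta/2$ and $\|\mathbf r''\|_2\le\sqrt{NT}\,\tau^{o(1)}$. The error in (4) for $\mathbf u(0)$ is at most $\sqrt{NT}\,\tau^{\varepsilon/2+o(1)}$. Therefore, for every $\theta$,

$$\frac{\|(|\mathbf u|-\theta)_+\|_2}{\sqrt{NT}}\ge S(v,\theta+\zeta)-\tau^\varepsilon. \tag{16}$$

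We absorb both errors by slightly reducing the variance. Put $\beta=1-8\varepsilon$ and $S'=S(\beta^2v,\theta)$. We claim that the right side of (16) is at least $S'$ whenever $S'\ge\tau^{-\varepsilon}$.

Write $S(v,\theta)^2=vG(\theta/\sqrt v)$, where $G(a)=2E(Z-a)_+^2$. The function $G$ is log-concave, being a convolution of log-concave functions, and $G(0)=1$. Hence $G(\beta a)\ge G(a)^\beta$. This gives

$$S(v,\theta)\ge\beta^{-1}(S')^\beta(\beta^2v)^{(1-\beta)/2}\ge\max\big(S'/\beta,\ \tau^{2\varepsilon}\big),$$

where we used $\tau^{-\varepsilon}\le S'\le\beta\sqrt v$.

The assumption on $S'$ also forces $\theta/\sqrt v=O(\sqrt{\log\tau})$. Since $|G'(a)|/G(a)\le C(1+a)$ for $a\ge0$, we get $S(v,\theta+\zeta)=(1-o(1))S(v,\theta)$. So the right side of (16) is at least $\beta S(v,\theta)\ge S'$, as claimed.

It follows that the square of the left side of (16) is at least $(S')^2-\tau^{-2\varepsilon}$ for all $\theta$. Integrating against $\mu/2$ and using (11),

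$$\frac1{NT}\sum_{i,k}H(u_i(k))\ge\Gamma(\beta^2v)-o(1)\ge\ell(v)-8\varepsilon v/\tau-o(1).\qquad∎$$

### 4.3.5 Energy comparison

Because $H$ is convex with 1-Lipschitz derivative,

$$h(u)(u-w')\ge H(u)-H(w')+\tfrac12\big(h(u)-h(w')\big)^2.$$

Also $2h(u)h(w')\le2\varepsilon H(u)+h(w')^2/\varepsilon$. Together these give

$$(u-h(u)-w')^2\le(u-w')^2-2(1-\varepsilon)H(u)+2H(w')+h(w')^2/\varepsilon. \tag{17}$$

Put $e_t=E\|\mathbf u(t)-\mathbf w(t)\|^2/N$ and $p=E\|\mathbf w\|^2/N=((1-\varepsilon)^2+o(1))v_*$. We have the identities

$$\mathbf u(t+1)-\mathbf w(t+1)=\mathbf W\big(\mathbf u-h(\mathbf u)-\mathbf w'\big)(t)+\varepsilon\boldsymbol\xi(t+1),$$

$$\frac1NE\|\mathbf u(t)-\mathbf w'(t)\|^2=e_t+\frac{q_t-p-e_t}\tau+\frac p{\tau^2}.$$

Combining them with (14) and (17),

$$e_{t+1}\le e_t-e_t/\tau+2\ell(q_t)-2(1-\varepsilon)\bar H_t+C\varepsilon.$$

Let $\mathcal L_t=e_t+2\varepsilon q_t$. Since $q_t\le2e_t+\tau$, we have $e_t\ge\mathcal L_t/2-\varepsilon\tau$. With (15), this yields

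$$\mathcal L_{t+1}\le\mathcal L_t-\frac{\mathcal L_t}{2\tau}+2\ell(q_t)-2(1-\varepsilon)(\bar H_t+\varepsilon d_t)+C\varepsilon. \tag{18}$$

In particular, $\mathcal L_{t+1}\le(1+2/\tau)\mathcal L_t+C$. Hence $\mathcal L_{t+k}\le2\mathcal L_t+CT$ for all $t$ and all $k\le T$. Also $q_{t+k}\le q_t+2T$.

Sum (18) over $T$ steps. Apply Lemma 2 conditionally on $\mathbf u(t)$ and average, noting that its bound is affine in $v$. The terms containing $\ell$ cancel to leading order, and we obtain

$$\mathcal L_{t+T}\le\mathcal L_t-\frac T{4\tau}\mathcal L_{t+T}+C\varepsilon\frac T\tau(\tau+\mathcal L_t).$$

For small $\varepsilon$, this implies $\mathcal L_{t+T}\le\big(1-\frac T{10\tau}\big)\mathcal L_t+C\varepsilon T$. Since $\mathcal L_0\le\tau$,

$$e_t\le C\tau\big(\varepsilon+e^{-ct/\tau}\big)\qquad\text{for all }t.$$

Finally, $\|\mathbf x-\mathbf u\|\le\|h(\mathbf u)\|\le\|h(\mathbf w')\|+\|\mathbf u-\mathbf w'\|$, and $\mathbf y-\mathbf w=\varepsilon\mathbf y$. So $E\|\mathbf x-\mathbf y\|^2/N$ obeys a bound of the same form. As $E\|\mathbf y\|^2\sim N\tau/2$ and $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

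## 4.4 Proof of Theorem 3

Put $\alpha=\lambda_*^2$, so that $N(1-\alpha)\to\rho$. Let $\phi_j$ be the rows of $\mathbf\Phi$ in a unitary eigenbasis of $\mathbf W$. For eigenangles in $(0,\pi)$ they are independent complex Gaussian vectors, independent of the eigenvalues.

### 4.4.1 From trajectories to readouts

We first show that $\mathbf\Sigma=E\mathbf y\mathbf y^\top$ has few small eigenvalues. For small $\delta$, we claim that the expected number of eigenvalues of $(1-\alpha)\mathbf\Sigma$ below $\delta$ is at most $CN/\log(1/\delta)$.

This is clear if $\sigma^2\ge1/2$. Otherwise $V_\Phi\ge1/(2D)$, and we bound $\mathbf\Sigma$ below by the covariance $\mathbf\Sigma_1$ due to the first input component. In the eigenbasis, $\mathbf\Sigma_1$ has entries $\phi_{j1}\bar\phi_{l1}/(1-\alpha z_j\bar z_l)$. Cauchy's determinant formula gives

$$-\log\det\big((1-\alpha)\mathbf\Sigma_1\big)=-\sum_j\log|\phi_{j1}|^2+\sum_{j<l}\log\Big(1+\frac{(1-\alpha)^2}{\alpha|z_j-z_l|^2}\Big).$$

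Its mean over the weights is $O(N)$, by the intensity bounds of Section 4.1 and $\int_{\mathbb R}\log(1+(N\vartheta)^{-2})\,d\vartheta=O(1/N)$. The mean trace of $(1-\alpha)\mathbf\Sigma_1$ is also $O(N)$, and it bounds the sum of the positive logarithms of the eigenvalues. The claim follows.

Work in the Hilbert space of square-integrable functions of the inputs and noise. Let $P_x$ and $P_y$ project onto the spans of the components of $\mathbf x(t)$ and $\mathbf y(t)$. Then $\operatorname{rank}P_x\le N=\operatorname{rank}P_y$. Approximate each normalized principal component of $\mathbf y$ by the same linear function of $\mathbf x$. If $n_\delta$ is the number of small eigenvalues above, then

$$\tfrac12\|P_x-P_y\|_{\rm HS}^2\le\|(1-P_x)P_y\|_{\rm HS}^2\le n_\delta+\frac{1-\alpha}\delta\,E\|\mathbf x-\mathbf y\|^2.$$

By Theorem 1, letting $N\to\infty$ and then $\delta\to0$,

$$\|P_x-P_y\|_{\rm HS}^2=o(N)\quad\text{in probability}. \tag{19}$$

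The variables $a_d(t-K)$ are orthonormal, and $Dm(K)=\sum_d\|P_xa_d(t-K)\|^2$. Hence $\sum_K|m(K)-m_{\rm lin}(K)|$ is at most the trace norm of $P_x-P_y$. That norm is at most $\sqrt{2N}\|P_x-P_y\|_{\rm HS}=o(N)$, which proves (a).

If $\sigma\to0$, removing the noise from $\mathbf y$ changes it by $o(N\tau)$ in mean square. The same argument therefore reduces (c) to the noiseless linear network.

### 4.4.2 The limit with noise

Let $\mathbf C(s)=N^{-1}\sum_{K<sN}\alpha^K\mathbf W^K\mathbf\Phi\mathbf\Phi^\top\mathbf W^{-K}$. The Wiener formula gives

$$\frac DN\sum_{K<sN}m_{\rm lin}(K)=\frac1N\operatorname{tr}\Big[\mathbf C(s)\Big(\mathbf C(\infty)+\frac{\sigma^2}{N(1-\alpha)}\mathbf I\Big)^{-1}\Big]. \tag{20}$$

In the eigenbasis, summing the geometric series shows that

$$|\mathbf C(s)_{jl}|\le\frac{C\|\phi_j\|\|\phi_l\|}{1+N|z_j-z_l|}.$$

Thus $\|\mathbf C(s)\|_{\rm HS}^2$ has mean $O(N)$, including for $s=\infty$.

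Divide the circle into arcs of length $2\pi R/N$, with one possibly shorter arc, and delete all entries joining different arcs. This preserves positivity. The deleted entries have mean squared Hilbert–Schmidt norm $O(N\log R/R)$. By the resolvent identity and Cauchy–Schwarz, (20) changes by $O(\sqrt{\log R/R})$ in mean absolute value.

What remains is a sum over arcs, divided by $N$. Each term is bounded by the number of eigenvalues in its arc. Local convergence and asymptotic independence show that this normalized sum converges in probability to the expression in (5) at the given $R$. The truncation error is uniform for large $N$. So these expressions form a Cauchy sequence as $R\to\infty$, and (20) converges to their limit.

The function $m_{\rm lin}$ is nonincreasing. To see this, note that it depends only on second moments, so we may take Gaussian inputs. Then $\mathbf a(t-K)\to\mathbf y(t)\to\mathbf y(t+1)$ is a Markov chain, and the Wiener estimate is the conditional mean.

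Convergence of the partial sums (20) therefore implies convergence of the rescaled curves at every positive continuity point of $\mathfrak m$. The normalized sum over $K\ge sN$ has mean $O(e^{-\rho s})$ for large $N$, because the inverse in (20) is bounded. This proves (b).

### 4.4.3 The limit without noise

Let $D=1$ and $\sigma=0$. We use the classical description of a state space by a Blaschke product (see Ninness and Gustafsson, 1997):

$$B(z)=\prod_{j=1}^N\frac{z-\lambda_*z_j}{1-\lambda_*\bar z_jz}=\sum_{k\ge0}B_kz^k.$$

Almost surely, a sum $\sum_kp_ka(t-k)$ is uncorrelated with $\mathbf y(t)$ exactly when the power series $\sum_kp_kz^k$ vanishes at all the points $\lambda_*z_j$. The square-summable series with these zeros have the orthonormal basis $B,zB,z^2B,\dots$. Projecting $z^K$ onto this basis gives

$$1-m_{\rm lin}(K)=\sum_{k\le K}|B_k|^2. \tag{21}$$

The numbers $|B_k|^2$ form a probability distribution. After scaling $k$ by $1/N$, its characteristic function is

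$$\chi_N(\omega)=\int_0^{2\pi}B(e^{i(\vartheta+\omega/N)})\overline{B(e^{i\vartheta})}\,\frac{d\vartheta}{2\pi}.$$

**Reduction to unitary matrices:**
Write $z_j=e^{i\vartheta_j}$. The integrand is $\exp\big(i\sum_j\Psi_N(N(\vartheta-\vartheta_j))\big)$, where

$$\Psi_N(p)=\int_{p/N}^{(p+\omega)/N}\frac{1-\alpha}{|e^{ir}-\lambda_*|^2}\,dr.$$

For fixed $\omega$, these functions converge locally uniformly. They satisfy $|\Psi_N(p)|\le C/(1+p^2)$ for $|p|\le\pi N$. For fixed $\vartheta\ne0,\pi$, the eigenvalues at scaled distance more than $R$ therefore contribute $O(1/R)+o(1)$ to the phase, in mean absolute value.

By local convergence, the mean of the integrand tends to a limit $\chi(\omega)$ determined by the sine process. Asymptotic independence at two angles gives $E|\chi_N(\omega)|^2\to|\chi(\omega)|^2$. Hence $\chi_N(\omega)\to\chi(\omega)$ in probability. Haar unitary matrices have the same local limit, so we may compute $\chi$ with them.

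**Evaluation:**
For Haar $\mathbf U\in U(N)$ and $|c|,|d|<1$, the ratio formula of Conrey, Farmer and Zirnbauer (2005) reads

$$E\frac{\det(1-a\mathbf U^*)\det(1-b\mathbf U)}{\det(1-c\mathbf U^*)\det(1-d\mathbf U)}=1+\frac{(a-c)(b-d)}{1-cd}\sum_{j=0}^{N-1}(ab)^j.$$

The product $B(z)\overline{B(z')}$ is $\alpha^N$ times this ratio, with $a=z/\lambda_*$, $b=\bar z'/\lambda_*$, $c=\lambda_*z$ and $d=\lambda_*\bar z'$. Setting $g=z\bar z'=e^{i\omega/N}$, we obtain

$$\chi(\omega)=\lim_{N\to\infty}\alpha^N\Big[1+\frac{(1-\alpha)^2g}{\alpha(1-\alpha g)}\sum_{j<N}(g/\alpha)^j\Big]=e^{-\rho}\Big[1+\frac{\rho^2}{\rho-i\omega}\int_0^1e^{(\rho+i\omega)r}dr\Big].$$

This is the characteristic function of an atom of mass $e^{-\rho}$ at zero, together with the density

$$\rho^2e^{-\rho}\int_0^{\min(s,1)}e^{\rho(2r-s)}dr=\begin{cases}\rho e^{-\rho}\sinh(\rho s),&0<s\le1,\\ \rho e^{-\rho s}\sinh\rho,&s\ge1.\end{cases}$$

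Its tail function is (6). By (21) and Lévy's continuity theorem, $m_{\rm lin}(\lfloor sN\rfloor)\to\mathfrak m(s)$ in probability for every $s>0$. Both functions have integral one, because $\sum_Km_{\rm lin}(K)=\operatorname{tr}P_y=N$. Scheffé's lemma gives convergence in $L^1$, which proves (c). ∎
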